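# Fast Algorithms for Online Convex Programming without Stochastic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex programming, $T$ sets of vectors arrive one at a time, one vector must be picked from each, and the goal is to minimize a convex function of the average pick. Agrawal and Devanur gave fast algorithms with regret $O(\sqrt T)$ for i.i.d. and randomly ordered inputs. We show that randomness is not needed for such guarantees. A fast deterministic primal-dual algorithm has regret $\tilde O(\sqrt T+Q)$ on *every* input, where $Q$ measures how unevenly the offline solution is spread over time.

If that solution deviates from its average rate by $|I|^H$, in root mean square, on each time interval $I$, the optimal regret is $\Theta(\sqrt T)$ for $H<1/2$, $\Theta(\sqrt T\log T)$ for $H=1/2$, and $\Theta(T^H)$ for $H>1/2$. The case $H=1/2$ includes pairwise independent requests. It also includes deterministic inputs on which dual gradient descent has regret $\Omega(T^{2/3})$. The method extends to online packing and to smooth objectives. Its main component is an online learner that controls its own movement at all time scales.

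## 1 Introduction

An advertising system must assign each impression as it arrives, although budgets, delivery targets and diversity are assessed only at the end of a campaign. No online algorithm can approach the offline optimum on arbitrary traffic. The theory therefore usually assumes that requests are i.i.d. or arrive in uniformly random order [2, 9, 12, 15]. Agrawal and Devanur [1] treated general convex programs in both models. Their algorithm keeps a dual vector, serves each request by a best response to it, and updates it by online learning. One of their conclusions is that the two models behave almost identically. This leads to the question studied here: which property of the input makes $\sqrt T$ regret possible?

The analysis in [1] rests on unpredictability. Given the past, the next offline decision has nearly the right conditional mean, so it is nearly uncorrelated with the current dual vector. This is a strong assumption about real traffic, and it cannot be checked on a single recorded sequence. It also fails for pairwise independent requests, where the first few requests may determine all the others.

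Both models have a much weaker consequence, the *square-root law*: on a time interval $I$, the offline solution deviates from its average rate by about $\sqrt{|I|}$. This is a property of one solution to one input. It says nothing about the options that the solution leaves unused, and it allows the input to react to the algorithm. We prove that the square-root law alone gives regret $O(\sqrt T\log T)$.

Low regret of the dual learner is not enough for this. An input can make the dual vector rotate and place a small drift in the offline solution that rotates with it. The drift cancels over each revolution, so it obeys the square-root law, but it misleads the algorithm at every step. This forces regret $\Omega(T^{2/3})$ on gradient descent.

Our learner pulls the dual vector towards its values $1,2,4,8,\dots$ steps earlier. The pull at lag $2^j$ adds a negative term to the regret, proportional to the learner's squared movement at that lag. The correlation between the dual vectors and the offline solution splits into one term per lag, and each is paid for by the corresponding negative term. Increasing a pull in proportion to the gain it has produced removes the need to know how uneven the input is.

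The paper makes three contributions.

1. It gives a deterministic algorithm whose regret, on every input and against every offline solution, is bounded by an explicit measure of that solution's unevenness. A step takes one linear optimization over the request, one proximal step and $O(\log T)$ vector operations.
2. It determines the optimal regret for all power-law deviations. The resulting upper bounds cover pairwise independent requests, orders generated from $O(\log T)$ random bits, and long-range dependent traffic.
3. It extends the other two results of [1] to such inputs, with logarithmic losses. These are ratio $1-\epsilon$ for packing with budgets $\tilde O(1/\epsilon^2)$, and polylogarithmic regret for smooth objectives.

### 1.1 Other Related Work

Balseiro, Lu and Mirrokni [3] analyze dual mirror descent on ergodic, periodic and corrupted inputs. Their sublinear regret bounds need assumptions on the distribution of entire requests, such as mixing in total variation. Adversarial orders can also be handled when samples are available in advance [10, 11]. Non-uniform orders and pairwise independence have been studied for secretary and prophet problems [8, 14].

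The closest deterministic models come from network control. Neely [20] compares with solutions that are feasible in every window of a fixed length, and Liakopoulos et al. [18] use a related benchmark for online learning with budgets. Liang and Modiano [19] also allow solutions with bounded backlog, which they handle by choosing a single window length. Our bound uses all window lengths together. We know of no earlier $\tilde O(\sqrt T)$ guarantee for general convex programs under the square-root law or under pairwise independence, even for slow algorithms. Replacing a stochastic model by deterministic square-root constraints is an idea from robust optimization [5].

Balseiro, Lu, Mirrokni and Sivan [4] study dual updates with memory as a model of PID controllers. Their best bound is for the controller without memory, whereas on our inputs memory improves the exponent of the regret.

Several of our ingredients have precedents. Past iterates are mixed into the update by Bousquet and Warmuth [7], and in discretizations of time-fractional gradient flows [17]. Negative movement terms at lag one are central to learning in games [24]. Our rule for increasing the weights is in the spirit of reward doubling [23]. The dyadic decomposition and the logarithmic lower bound parallel the Rademacher–Menshov theorem [25]. The packing algorithm borrows unnormalized prices with a small initial value from Ghuge, Singla and Wang [11].

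### 1.2 Organization

Section 2 defines the problem and states the results. Section 3 introduces the learner and a summation identity. Section 4 presents the main argument for the feasibility problem, and Section 5 proves the general bound. Sections 6 and 7 treat packing and smooth objectives. The lower bounds are proved in the appendices.

## 2 Problem definition and main results

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a horizon $T\ge2$, and let $m=\lceil\log_2T\rceil$. For a sequence $x$ and a set $I$ of times, write $x(I)=\sum_{t\in I}x_t$.

**Definition 1 (Online convex programming).** A convex $L$-Lipschitz function $F:\mathbb R^d\to\mathbb R$ is given. At each time $t\in[T]$ a nonempty compact set $A_t$ of vectors of norm at most $G$ arrives, and the algorithm picks $v_t\in A_t$. The goal is to minimize $F(\bar v)$, where $\bar v=v([T])/T$.

The formulation of [1], with a concave objective and a constraint set, is covered by Corollary 2.2.

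### 2.1 Benchmarks and Performance Measures

A *benchmark* consists of a fractional solution $v_t^*\in\operatorname{conv}A_t$ and a *center* $y$ with $\|y\|\le G$. Its *deviations* are $\xi_t=v_t^*-y$ for $t\in[T]$. The regret against it is
$$\operatorname{Reg}=T\,\big(F(\bar v)-F(y)\big).$$
The main example is an optimal offline solution, with $y$ its average. The average regret used in [1] is $\operatorname{Reg}/T$.

For $t\in\mathbb Z$ let $I_{j,t}=\{t,\dots,t+2^j-1\}\cap[T]$. The *unevenness* of the benchmark at scale $j$, and its total unevenness, are
$$q_j=\Big(2^{-j}\sum_{t\in\mathbb Z}\|\xi(I_{j,t})\|^2\Big)^{1/2},\qquad Q=\sum_{j=0}^m q_j .$$
Thus $Q$ is a discrete Besov $B^{1/2}_{2,1}$ seminorm of the cumulative deviation. If $\|\xi(I)\|\le G\sqrt{|I|}$ on all intervals, then $q_j\le G\sqrt T$ for every $j$.

### 2.2 Input Models

The main theorem makes no assumption on the input. The following classes are used to describe its consequences.

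**Definition 2.** Let $0\le H<1$. A possibly random input, together with a benchmark, is *$H$-regular* if $\mathbb E\|\xi(I)\|^2\le G^2|I|^{2H}$ for every interval $I\subseteq[T]$.

Here are three examples in the Euclidean norm.

* **Pairwise uniform orders.** Fixed requests are permuted so that any two positions hold a uniformly random ordered pair of distinct requests. For prime $T$, a random invertible affine map modulo $T$ does this. Take an optimal solution and its average. Its deviations sum to zero, so $\mathbb E[\xi_s\cdot\xi_t]\le0$ for $s\ne t$, and the input is $\frac12$-regular.
* **Pairwise independent requests with a common unknown distribution.** Take $v_t^*=\sigma(A_t)$ and $y=\mathbb E\,\sigma(A_1)$, for any measurable rule $\sigma(A)\in\operatorname{conv}A$. This is $\frac12$-regular. Let $\sigma(A)$ be the expected offline decision at a uniformly random time, given that the request at that time is $A$. Then $F(y)$ is at most the expected offline optimum, by Jensen's inequality.
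* **Long-range dependence** [16]. If $\mathbb E[\xi_s\cdot\xi_t]=O((1+|s-t|)^{2H-2})$ with $H>1/2$, the input is $H$-regular for a suitable constant $G$.

### 2.3 Main Results

The bounds depend on the norm through a parameter $\Gamma$, defined in Section 3.2. It equals $2$ for the Euclidean norm and is $O(\log 2d)$ for $\ell_\infty$.

**Theorem 2.1.** *Let $b_0,\dots,b_{m-1}>0$ be the parameters of Algorithm 2. On every input and against every benchmark, the algorithm has $\operatorname{Reg}\le L\mathcal R$, where*
$$\mathcal R=2q_m+2\sqrt\Gamma\sum_{j<m}\Big(b_j+p_j\sqrt{\ln(e+p_j/b_j)}\Big),$$
*$p_0=q_0+2G\sqrt T$, and $p_j=q_j$ for $j\ge1$. In particular, the default parameters $b_0=G\sqrt T$ and $b_j=G\sqrt T/m$ for $j\ge1$ give*
$$\operatorname{Reg}=O\Big(L\sqrt{\Gamma\log T}\,\big(G\sqrt T+Q\big)\Big).$$

The algorithm is deterministic, so the input may be chosen adaptively.

Now consider maximizing a concave $L$-Lipschitz function $f(\bar v)$ subject to $\bar v\in S$, where $S$ is closed and convex. Let $\mathrm{OPT}$ be the fractional offline optimum. As in [1], suppose we are given $Z\ge0$ such that $f(x)\le\mathrm{OPT}+Z\operatorname{dist}(x,S)$ for every attainable average $x$.

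**Corollary 2.2.** *With $\mathcal R$ evaluated at any optimal solution and its average, Algorithm 2 achieves*
$$\mathrm{OPT}-f(\bar v)\le2(Z+L)\,\mathcal R/T,\qquad \operatorname{dist}(\bar v,S)\le2\mathcal R/T .$$

For the classes of Definition 2 we obtain the exact order of the regret. Put
$$\rho_H(T)=\begin{cases}\sqrt T&H<1/2,\\ \sqrt T\log T&H=1/2,\\ T^H&H>1/2.\end{cases}$$

**Theorem 2.3.** *On $H$-regular inputs, Algorithm 2 with $b_j=G\sqrt T\,2^{j(H-1/2)}$ has expected regret $O_H(LG\sqrt\Gamma\,\rho_H(T))$. Conversely, every randomized online algorithm has expected regret $\Omega(\rho_H(T))$ on some $H$-regular input in the Euclidean plane with $F=\|\cdot\|_2$, $G=1$ and an optimal benchmark.*

Pairwise independence therefore gives Euclidean regret $O(LG\sqrt T\log T)$ in every dimension.

For $\ell_\infty$ and options in $[0,1]^d$, let $k$ be an even integer of order $\log 2d$. Under $k$-wise independence, or a $k$-wise uniform order, each coordinate of $\xi(I)$ has $k$-th moment $O(k|I|)^{k/2}$ [13]. Hence $\mathbb E\|\xi(I)\|_\infty^2=O(|I|\log 2d)$, and the regret is $O(L\log(2d)\sqrt T\log T)$.

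The lower bound at $H=1/2$ concerns the whole class in Definition 2. We do not know whether the factor $\log T$ is needed for pairwise independent requests in particular, or for deterministic inputs that obey the square-root law on every interval.

The next theorem shows that each scale has the right weight in $Q$, and that the standard learner does not suffice.

**Theorem 2.4.**

*(a) For every integer $1\le\ell\le T/2$, every $a\in(0,1]$ and every randomized algorithm, there is a deterministic input in the plane, with $F=\|\cdot\|_2$, on which the expected regret is at least $a\sqrt{T\ell}/2$. An optimal benchmark satisfies $\|\xi(I)\|\le a\min\{|I|,2\ell\}$ on all intervals and has $Q=O(a\sqrt{T\ell})$.*

*(b) For every step size $\eta\in(0,1]$, the primal-dual algorithm with projected gradient descent as its learner has regret $\Omega(T^{2/3})$ on some deterministic $\frac12$-regular input in $\mathbb R^3$ with an optimal benchmark.*

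**Online packing.** Here $A_t\subset\mathbb R_+\times[0,1]^d$ is a compact set of reward–consumption pairs $(r,v)$ containing the origin. Each of the $d$ resources has budget $B$, and $\mathrm{OPT}_{\rm sum}$ denotes the largest total reward of a feasible fractional solution. Such a solution $(r_t^*,v_t^*)$ is *$\kappa$-even* if, for some $y\in[0,B/T]^d$,
$$\Big|\sqrt{v^*(I)_i}-\sqrt{|I|\,y_i}\Big|\le\kappa\qquad\text{for every resource $i$ and interval $I$.}$$
Nothing is required of the size or timing of the rewards.

**Theorem 2.5.** *Let $\kappa,\gamma\ge1$ and $0<\epsilon\le1/10$. Suppose a positive estimate $\widehat{\mathrm{OPT}}\in[\mathrm{OPT}_{\rm sum}/\gamma,\ \mathrm{OPT}_{\rm sum}]$ is given, and*
$$B\ge 6\kappa^2m^2\,\epsilon^{-2}\ln(12d\gamma/\epsilon^2).$$
*Then Algorithm 3 never exceeds a budget. Its reward is at least $r^*([T])-7\epsilon\,\mathrm{OPT}_{\rm sum}$ for every $\kappa$-even feasible solution. In particular, its competitive ratio is at least $1-7\epsilon$ whenever an optimal solution is $\kappa$-even.*

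In a $k$-wise uniform order, with $k$ a large enough multiple of $\log(dT)$, any fixed feasible solution is $O(\sqrt{\log(dT)})$-even with high probability. This follows from the moment bounds of [6, 13] and a union bound. The factor $\epsilon^{-2}$ is necessary already for uniformly random orders [2].

## 3 Preliminaries

### 3.1 Fenchel duality

Let $F^*(\theta)=\sup_x\{\theta\cdot x-F(x)\}$, so that $F(x)=\max_\theta\{\theta\cdot x-F^*(\theta)\}$. Every $\theta\in\partial F(0)$ minimizes $F^*$. Following [1], we give the learner the concave functions
$$g_t(\theta)=\theta\cdot v_t-F^*(\theta),\qquad\text{for which}\qquad TF(\bar v)=\max_u\sum_{t=1}^Tg_t(u).\tag{1}$$
In Sections 4 and 5 we scale $F$ so that $L=1$. Then $F^*$ is finite only inside the dual unit ball $W=\{\theta:\|\theta\|_*\le1\}$.

### 3.2 Strong convexity and smoothness

For a differentiable convex regularizer $\omega$, let $D(u,\theta)=\omega(u)-\omega(\theta)-\nabla\omega(\theta)\cdot(u-\theta)$. In Sections 4 and 5 we assume
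$$\tfrac12\|u-\theta\|_*^2\le D(u,\theta)\le\Gamma\qquad(u,\theta\in W).$$
For the Euclidean norm, $\omega=\frac12\|\cdot\|_2^2$ gives $\Gamma=2$. For $\ell_\infty$ with $d\ge3$, take $\omega=\frac{e^2}{2(p-1)}\|\cdot\|_p^2$ with $p=1+1/\ln d$. The standard strong convexity of squared $p$-norms [21] gives the lower bound, and $\Gamma=2e^2\ln d$ gives the upper bound. For $d\le2$ the Euclidean regularizer, multiplied by $2$, suffices.

We also use the standard fact that if $\nabla F$ is $\beta$-Lipschitz on Euclidean space, then $F^*$ is $1/\beta$-strongly convex.

### 3.3 Online learning with memory

All our algorithms use the same update, with different weights $\lambda_{j,t}\ge0$. Set $\theta_s=\theta_1$ for $s\le0$, and
$$\theta_{t+1}=\arg\max_\theta\Big\{g_t(\theta)-\sum_{j<m}2^{-j}\lambda_{j,t}\,D(\theta,\theta_{t+1-2^j})\Big\}.\tag{2}$$
The penalty is a multiple of $\omega(\theta)$ plus an affine function. So (2) is a single proximal step, taken after averaging $m$ stored vectors. Define the movement at lag $2^j$ by
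$$\delta_{j,t}=2^{-j}D(\theta_{t+1},\theta_{t+1-2^j}),\qquad V_j=\sum_{t=1}^T\delta_{j,t}.$$

**Lemma 3.1.** *For every $u$ and $t$,*
$$g_t(u)-g_t(\theta_{t+1})\le\sum_{j<m}2^{-j}\lambda_{j,t}\big[D(u,\theta_{t+1-2^j})-D(u,\theta_{t+1})\big]-\sum_{j<m}\lambda_{j,t}\delta_{j,t}.\tag{3}$$
*Consequently $\sum_t(g_t(u)-g_t(\theta_{t+1}))$ is at most*

*(a) $\ m\lambda D(u,\theta_1)-\lambda\sum_jV_j$, if all weights equal $\lambda$;*

*(b) $\ \sum_j\big(\Gamma\lambda_{j,T}-\sum_t\lambda_{j,t}\delta_{j,t}\big)$, if the weights are nondecreasing in $t$ and $D(u,\theta_s)\le\Gamma$ for all $s$.*

*Proof.* By optimality in (2), the vector
$$\sum_j2^{-j}\lambda_{j,t}\big(\nabla\omega(\theta_{t+1})-\nabla\omega(\theta_{t+1-2^j})\big)$$
is a supergradient of $g_t$ at $\theta_{t+1}$. Inequality (3) follows from the identity
$$(\nabla\omega(a)-\nabla\omega(b))\cdot(u-a)=D(u,b)-D(u,a)-D(a,b).$$

Fix $j$ and group the times by their residue modulo $2^j$. Within one class, the weighted brackets in (3) have the form $\sum_{k=1}^n\lambda_k(a_{k-1}-a_k)$, where each $a_k\ge0$ is a divergence from $u$ and $a_0=D(u,\theta_1)$. This sum is at most
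$$\lambda_1a_0+\sum_{k=1}^{n-1}(\lambda_{k+1}-\lambda_k)a_k .$$
The last expression equals $\lambda D(u,\theta_1)$ in case (a) and is at most $\Gamma\lambda_{j,T}$ in case (b). There are at most $2^j$ classes. ∎

### 3.4 Summation by parts over scales

For any sequence $(\theta_t)_{t\le T}$ and any $x_1,\dots,x_T$, put
$$\langle\theta,x\rangle_j=2^{-j}\sum_{t\le T}\theta_t\cdot x(I_{j,t}).$$
The sum includes nonpositive $t$ and has finitely many nonzero terms. Note that $\langle\theta,x\rangle_0=\sum_{t=1}^T\theta_t\cdot x_t$.

**Lemma 3.2.** *For every $j\ge0$,*
$$\langle\theta,x\rangle_{j+1}=2^{-j-1}\sum_{t\le T}(\theta_t+\theta_{t-2^j})\cdot x(I_{j,t}),$$
$$\langle\theta,x\rangle_j-\langle\theta,x\rangle_{j+1}=2^{-j-1}\sum_{t\le T}(\theta_t-\theta_{t-2^j})\cdot x(I_{j,t}).$$

*Proof.* The window $I_{j+1,t}$ is the disjoint union of $I_{j,t}$ and $I_{j,t+2^j}$. Shift the index in the second part, using that windows starting after $T$ are empty. This proves the first identity, and the second follows by subtraction. ∎

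## 4 Feasibility Problem

We begin with $F=\operatorname{dist}(\cdot,S)$ and constant weights.

> **Algorithm 1 (Feasibility problem).** Choose $\lambda>0$ and $\theta_1\in\partial F(0)$. For $t=1,\dots,T$:
> 1. Pick $v_t\in\arg\min_{v\in A_t}\theta_t\cdot v$.
> 2. Compute $\theta_{t+1}$ by (2), with all weights equal to $\lambda$.

**Theorem 4.1.** *For every benchmark with center $y\in S$,*
$$T\operatorname{dist}(\bar v,S)\le m\lambda\Gamma+2q_m+\frac1{8\lambda}\sum_{j<m}p_j^2 .$$
*If $q_j\le G\sqrt T$ for all $j$ and $\lambda=G\sqrt{T/\Gamma}$, the right side is $O(G\sqrt{\Gamma T}\log T)$.*

*Proof.* By (1), Lemma 3.1(a) and Lemma 4.2 below,
$$T\operatorname{dist}(\bar v,S)\le m\lambda\Gamma+2q_m+\sum_{j<m}\Big(p_j\sqrt{V_j/2}-\lambda V_j\Big).$$
The $j$-th summand is at most $p_j^2/(8\lambda)$, whatever the value of $V_j$. ∎

The following lemma replaces the probabilistic part of the analysis in [1].

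**Lemma 4.2.** *Let $F$ be any convex $1$-Lipschitz function. Suppose $\theta_1\in\partial F(0)$, the dual vectors follow (2) with any weights, and $v_t$ minimizes $\theta_t\cdot v$ over $A_t$. Then, for every benchmark,*
$$\sum_{t=1}^Tg_t(\theta_{t+1})\le TF(y)+2q_m+\sum_{j<m}p_j\sqrt{V_j/2}.$$

*Proof.* Since $\theta_1$ minimizes $F^*$, the Cauchy–Schwarz inequality gives
$$\sum_t\big(g_t(\theta_{t+1})-g_t(\theta_t)\big)=\sum_tv_t\cdot(\theta_{t+1}-\theta_t)+F^*(\theta_1)-F^*(\theta_{T+1})\le G\sqrt T\sqrt{2V_0}.\tag{4}$$
By the choice of $v_t$ and Fenchel's inequality,
$$g_t(\theta_t)\le\theta_t\cdot v_t^*-F^*(\theta_t)\le F(y)+\theta_t\cdot\xi_t.\tag{5}$$

It remains to bound $\langle\theta,\xi\rangle_0$. The difference $\theta_t-\theta_{t-2^j}$ vanishes for $t\le1$, so $\sum_{t\le T}\|\theta_t-\theta_{t-2^j}\|_*^2\le2^{j+1}V_j$. For $j<m$, Lemma 3.2 and Cauchy–Schwarz give
$$\langle\theta,\xi\rangle_j-\langle\theta,\xi\rangle_{j+1}\le2^{-j-1}\sqrt{2^{j+1}V_j}\,\sqrt{2^jq_j^2}=q_j\sqrt{V_j/2}.$$
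At most $2^{m+1}$ windows $I_{m,t}$ are nonempty, and $\|\theta_t\|_*\le1$. Hence
$$\langle\theta,\xi\rangle_m\le2^{-m}\sum_t\|\xi(I_{m,t})\|\le\sqrt2\,q_m .$$
Sum over the scales and add (4) and (5). ∎

## 5 Online convex programming

The best weight at scale $j$ depends on $q_j$, which the algorithm does not know and cannot observe. We let each weight grow with the movement at its own scale.

> **Algorithm 2 (Online convex programming).** Choose $\theta_1\in\partial F(0)$ and set $\lambda_{j,1}=b_j/\sqrt\Gamma$ for $j<m$. For $t=1,\dots,T$:
> 1. Pick $v_t\in\arg\min_{v\in A_t}\theta_t\cdot v$.
> 2. Compute $\theta_{t+1}$ by (2).
> 3. For each $j<m$, set $\lambda_{j,t+1}=\lambda_{j,t}\big(1+\delta_{j,t}/(2\Gamma)\big)$.

With this rule, the learner's negative term is exponential in its movement. The next lemma holds for an arbitrary sequence $v_1,\dots,v_T$.

**Lemma 5.1.** *For every $u\in W$,*
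$$\sum_{t=1}^T\big(g_t(u)-g_t(\theta_{t+1})\big)\le\sqrt\Gamma\sum_{j<m}b_j\Big(2-e^{V_j/(3\Gamma)}\Big).$$

*Proof.* Step 3 gives $\sum_t\lambda_{j,t}\delta_{j,t}=2\Gamma(\lambda_{j,T+1}-\lambda_{j,1})$. By Lemma 3.1(b), the left side is therefore at most
$$\Gamma\sum_j(2\lambda_{j,1}-\lambda_{j,T+1}).$$
We have $\delta_{j,t}/(2\Gamma)\le1/2$, and $1+x\ge e^{2x/3}$ on $[0,1/2]$. Thus $\lambda_{j,T+1}\ge\lambda_{j,1}e^{V_j/(3\Gamma)}$. ∎

**Proof of Theorem 2.1.** Put $z_j=e^{V_j/(3\Gamma)}\ge1$. By (1) and Lemmas 4.2 and 5.1,
$$\operatorname{Reg}\le2q_m+\sqrt\Gamma\sum_{j<m}\Big(2b_j-b_jz_j+p_j\sqrt{\tfrac32\ln z_j}\Big).$$
Let $c_j=e+p_j/b_j$. Since $\ln z_j\le\ln c_j+z_j/c_j$ and $\ln c_j\ge1$,
$$\sqrt{\ln z_j}\le\sqrt{\ln c_j}+\frac{z_j}{2c_j}.$$
Also $p_j/c_j\le b_j$. The term linear in $z_j$ is thus absorbed by $-b_jz_j$, and the $j$-th summand is at most $2b_j+2p_j\sqrt{\ln c_j}$. This proves $\operatorname{Reg}\le\mathcal R$.

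For the default parameters, $\sum_jb_j\le2G\sqrt T$. Moreover $\|\xi_t\|\le2G$ implies $p_j=O(GT)$, so $\ln c_j=O(\log T)$. ∎

**Proof of Corollary 2.2.** Apply the theorem to $F=-f+(2Z+L)\operatorname{dist}(\cdot,S)$, which is $2(Z+L)$-Lipschitz. It gives
$$\mathrm{OPT}-f(\bar v)+(2Z+L)\operatorname{dist}(\bar v,S)\le2(Z+L)\mathcal R/T .$$
Dropping the distance proves the first claim. Substituting $\mathrm{OPT}-f(\bar v)\ge-Z\operatorname{dist}(\bar v,S)$ proves the second. ∎

**Proof of the upper bound in Theorem 2.3.** Define $b_m$ by the same formula as the other $b_j$. At each scale $j\le m$ at most $3T$ windows are nonempty, so
$$\mathbb E q_j^2\le3T\,2^{-j}G^22^{2jH}=3b_j^2 .$$
Hence $\mathbb Ep_j^2=O(b_j^2)$. Using $\sqrt{\ln(e+x)}\le1+x$, we obtain $\mathbb E\mathcal R=O(\sqrt\Gamma\sum_{j\le m}b_j)$. The sum of the $b_j$ is $O_H(G\rho_H(T))$. ∎

**Remark 1 (Random inputs).** Leaving the term $\theta_t\cdot\xi_t$ in (5) unestimated, the same proof with the default parameters gives
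$$\operatorname{Reg}\le O(G\sqrt{\Gamma T})+\sum_t\theta_t\cdot\xi_t .$$
The sum has mean zero for i.i.d. requests. For random orders its mean is bounded in [1], using only that $\theta_t\in W$ depends on the past. So Algorithm 2 keeps regret $O(\sqrt T)$ in both models.

**Remark 2 (Forecasts).** Given a plan $y_1,\dots,y_T$ with average $\bar y$, replace $A_t$ by $A_t-y_t+\bar y$. This changes no average. The theorem then measures unevenness relative to the plan, so predictable seasonality does not contribute to $Q$.

## 6 Online packing

For a multiplicative guarantee we use prices $\theta\in\mathbb R_+^d$ and the entropic divergence
$$D(u,\theta)=\sum_i\Big(u_i\ln\frac{u_i}{\theta_i}-u_i+\theta_i\Big)\ \ge\ \sum_i\big(\sqrt{u_i}-\sqrt{\theta_i}\big)^2.\tag{6}$$
The inequality follows from $-\ln x\ge1-x$ at $x=\sqrt{\theta_i/u_i}$. The learner receives
$$g_t(\theta)=\theta\cdot\Big(v_t-(1-\epsilon)\frac BT\mathbf 1\Big).$$
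With constant weights, (2) has a strictly positive solution in closed form, and Lemma 3.1(a) applies.

> **Algorithm 3 (Online packing).** Set $\lambda=3\kappa^2m/\epsilon$, $\ \pi=\epsilon\,\widehat{\mathrm{OPT}}/(3dB)$ and $\theta_s=\pi\mathbf 1$ for $s\le1$. For $t=1,\dots,T$:
> 1. Pick $(r_t,v_t)\in\arg\max_{(r,v)\in A_t}\{r-\theta_t\cdot v\}$.
> 2. For each resource $i$, set
> $$\ln\theta_{t+1,i}=\frac{\sum_{j<m}2^{-j}\ln\theta_{t+1-2^j,i}+\big(v_{t,i}-(1-\epsilon)B/T\big)/\lambda}{\sum_{j<m}2^{-j}} .$$

Write $V=\sum_{j<m}V_j$ and
$$N=\frac BT\sum_{t=1}^T\|\theta_t\|_1+Bd\pi .$$
The hypothesis on $B$ implies $2\kappa/\sqrt B\le\epsilon$ and $m\lambda\le B$. We first bound what an even solution would pay at the algorithm's prices.

**Lemma 6.1.** *Every $\kappa$-even feasible solution satisfies*
$$\sum_{t=1}^T\theta_t\cdot v_t^*\le(1+4\epsilon)N+\kappa^2mV/\epsilon .$$

*Proof.* Let $P_j=\langle\theta,v^*\rangle_j$ and $N_j=\langle\theta,y\rangle_j$, where $y$ is viewed as a constant sequence on $[T]$. Put $E_j=P_j-N_j$ and $E=\max\{0,E_0,\dots,E_m\}$.

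In $N_j$, each $t\ge1$ contributes at most $(B/T)\|\theta_t\|_1$. There are fewer than $2^j$ nonempty windows with $t\le0$, and together they contribute at most $Bd\pi$. Hence $N_j\le N$ and $P_j+N_j\le E+2N$.

For a window $I$ and resource $i$, write $X=v^*(I)_i$ and $Y=|I|y_i$. Both lie in $[0,B]$, and evenness gives
$$|X-Y|\le\kappa\sqrt{2(X+Y)}\le2\kappa\sqrt B .$$
Since $2^m\ge T$, it follows that $E_m\le2\kappa N/\sqrt B\le\epsilon N$.

Now fix $j<m$. Take $I=I_{j,t}$, $a=\theta_{t,i}$ and $b=\theta_{t-2^j,i}$. Then
$$|a-b|\,|X-Y|\le2\kappa\,\big|\sqrt a-\sqrt b\big|\,\sqrt{(a+b)(X+Y)} .$$
Summing over $t\le T$ and $i$, inequality (6) gives $\sum(\sqrt a-\sqrt b)^2\le2^jV_j$. The first identity of Lemma 3.2 gives $\sum(a+b)(X+Y)=2^{j+1}(P_{j+1}+N_{j+1})$. By the second identity and Cauchy–Schwarz,
$$|E_j-E_{j+1}|\le\kappa\sqrt{2V_j(E+2N)} .$$
Adding over the scales, and using $\sum_j\sqrt{V_j}\le\sqrt{mV}$, we get
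$$E\le\epsilon N+\kappa\sqrt{2mV(E+2N)}\le\epsilon N+\epsilon(E+2N)+\frac{\kappa^2mV}{2\epsilon}.$$
Thus $E\le4\epsilon N+\kappa^2mV/\epsilon$. The lemma follows from $P_0\le N+E$. ∎

**Proof of Theorem 2.5.** Let $R=r([T])$ be the algorithm's reward and $R^*$ the reward of a $\kappa$-even feasible solution. Put $\alpha=1-6\epsilon$. Since $\alpha(r_t^*,v_t^*)\in\operatorname{conv}A_t$, step 1 gives
$$\sum_t\theta_t\cdot v_t\le R-\alpha R^*+\alpha\sum_t\theta_t\cdot v_t^* .$$
For $a,b\ge0$ we have $a\le(1+\epsilon)b+(1+1/\epsilon)(\sqrt a-\sqrt b)^2$. With (6) and $v_t\in[0,1]^d$, this gives
$$\sum_t\theta_{t+1}\cdot v_t\le(1+\epsilon)\sum_t\theta_t\cdot v_t+(1+1/\epsilon)V_0 .$$
Also $\frac BT\sum_t\|\theta_{t+1}\|_1\ge N-2Bd\pi$.

Substitute these three bounds and Lemma 6.1 into Lemma 3.1(a). The coefficient of $N$ is
$$\alpha(1+\epsilon)(1+4\epsilon)-(1-\epsilon)\le0 .$$
The coefficient of $V$ is at most $(1+\epsilon)(\kappa^2m+1)/\epsilon-\lambda\le0$. So for every $u\ge0$,
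$$u\cdot\big(v([T])-(1-\epsilon)B\mathbf 1\big)\le(1+\epsilon)(R-\alpha R^*)+2Bd\pi+m\lambda D(u,\theta_1).\tag{7}$$

*Reward.* Take $u=0$, for which $D(0,\theta_1)=d\pi$. The last two terms of (7) total at most $3Bd\pi\le\epsilon\,\mathrm{OPT}_{\rm sum}$. Hence
$$R\ge\alpha R^*-\epsilon\,\mathrm{OPT}_{\rm sum}\ge R^*-7\epsilon\,\mathrm{OPT}_{\rm sum}.$$

*Feasibility.* The zero solution is $\kappa$-even, so (7) always holds with $R^*=0$. Suppose the largest total consumption is $x>B$, on resource $i$. Scaling the algorithm's solution by $B/x$ makes it feasible, so $R\le(x/B)\,\mathrm{OPT}_{\rm sum}$.

Take $u=Ze_i$ with $Z=4\,\mathrm{OPT}_{\rm sum}/(\epsilon B)$. The left side of (7) is at least $Z\epsilon x=4(x/B)\,\mathrm{OPT}_{\rm sum}$. On the right side,
$$D(u,\theta_1)\le Z\ln(12d\gamma/\epsilon^2)+d\pi,\qquad m\lambda\ln(12d\gamma/\epsilon^2)\le\epsilon B/2 .$$
The right side is therefore at most $\big((1+\epsilon)x/B+\epsilon+2\big)\mathrm{OPT}_{\rm sum}$, which is smaller than the left side. This is a contradiction. ∎

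## 7 Stronger bounds for smooth functions

For smooth objectives, [1] obtains regret $O(\log T)$ on i.i.d. inputs, under a hypothesis on the set of gradients. Polylogarithmic regret also follows from the square-root law. In this section the norm is Euclidean and $D(u,\theta)=\frac12\|u-\theta\|^2$. The function $F$ is convex with a $\beta$-Lipschitz gradient on $\mathbb R^d$, and need not itself be Lipschitz.

> **Algorithm 4 (Smooth objectives).** Run Algorithm 1 from $\theta_1=\nabla F(0)$, with weights $\lambda_{j,t}=(t-2^j)_+/(\beta m)$.

**Theorem 7.1.** *Consider a $\frac12$-regular input. Suppose that either $y$ is the average of $v^*$, or $y$ is deterministic and $\mathbb E\,\xi([T])=0$. Then Algorithm 4 has expected regret $O(\beta G^2\log^3T)$.*

*Proof.* Write $\Delta_{j,t}=\theta_t-\theta_{t-2^j}$ and
$$\mathcal D=\sum_{j,t}\lambda_{j,t}\delta_{j,t}=\sum_{j<m}\sum_{t=2}^{T+1}\frac{(t-1-2^j)_+}{2^{j+1}\beta m}\,\|\Delta_{j,t}\|^2 .$$

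Each $g_t$ is $1/\beta$-strongly concave, so (3) holds with the additional term $-D(u,\theta_{t+1})/\beta$. Sum over $t$. The coefficient of $D(u,\theta_s)$ is zero for $s\le1$. For $2\le s\le T+1$ it is at most
$$\sum_{j<m}\frac{(s-1)-(s-1-2^j)_+}{2^j\beta m}-\frac1\beta\le0 .$$
By (1), we conclude that
$$TF(\bar v)\le\sum_tg_t(\theta_{t+1})-\mathcal D.\tag{8}$$

All weights vanish at $t=1$, so $\theta_2=\nabla F(v_1)$ and $G\|\Delta_{0,2}\|\le\beta G^2$. For $t\ge2$,
$$G\|\Delta_{0,t+1}\|\le\frac{t-1}{4\beta m}\|\Delta_{0,t+1}\|^2+\frac{\beta mG^2}{t-1}.$$
The identity in (4) now gives
$$\sum_t\big(g_t(\theta_{t+1})-g_t(\theta_t)\big)\le\mathcal D/2+O(\beta G^2m^2).\tag{9}$$

Let $\phi_t=\theta_t-\nabla F(y)$ for $t\in[T]$, and $\phi_t=0$ for $t\le0$. The function $\theta\mapsto\theta\cdot y-F^*(\theta)$ is $1/\beta$-strongly concave and attains its maximum $F(y)$ at $\nabla F(y)$. So (5) improves to
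$$\sum_tg_t(\theta_t)\le TF(y)+\nabla F(y)\cdot\xi([T])+\langle\phi,\xi\rangle_0-\frac1{2\beta}\sum_t\|\phi_t\|^2.\tag{10}$$
The second term on the right has mean zero.

Put $w_{j,t}=2^{-j}\|\xi(I_{j,t})\|$, so that $\mathbb Ew_{j,t}^2\le2^{-j}G^2$. By Lemma 3.2,
$$\langle\phi,\xi\rangle_0\le\sum_{t=1}^T\|\phi_t\|\,w_{m,t}+\frac12\sum_{j<m}\sum_{t=1}^T\|\phi_t-\phi_{t-2^j}\|\,w_{j,t}.$$
Consider first the terms of the double sum with $t\ge2^{j+1}+2$. For these, $\phi_t-\phi_{t-2^j}=\Delta_{j,t}$ and $t-1-2^j\ge t/2$. We use
$$\frac12\|\Delta_{j,t}\|\,w_{j,t}\le\frac{t}{2^{j+3}\beta m}\|\Delta_{j,t}\|^2+\frac{2^j\beta m}{2t}\,w_{j,t}^2 .$$
The first parts sum to at most $\mathcal D/2$. The second parts have total expectation $O(\beta G^2m^3)$.

By the triangle inequality, all remaining terms are bounded by a sum of products $\|\phi_s\|w_{j,t}$. Each $s\in[T]$ occurs in at most $2m+1$ products, and each scale $j\le m$ occurs in at most $6\cdot2^j$. Bound each product by
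$$\frac{\|\phi_s\|^2}{2\beta(2m+1)}+\frac{\beta(2m+1)}2\,w_{j,t}^2 .$$
The first parts are absorbed by the last term of (10). The second parts have total expectation $O(\beta G^2m^2)$. Adding (8), (9) and (10) cancels $\mathcal D$ and proves the theorem. ∎

## A Lower bounds for all algorithms

In this appendix $F=\|\cdot\|_2$ and $y=0$, and the benchmark sums to zero. It is therefore optimal, and $\operatorname{Reg}=\|v([T])\|$. Both constructions remain valid if the algorithm may choose from $\operatorname{conv}A_t$.

**Proof of Theorem 2.4(a).** We use the perpendicular moves familiar from balancing games [22]. The input has $\lfloor T/(2\ell)\rfloor$ phases of length $2\ell$, followed by requests $\{0\}$.

Let $x$ be the expected sum of the algorithm's choices in the phases already constructed, and take a unit vector $u\perp x$. Present $\ell$ copies of $\{au,-au\}$. The expected sum of the responses is $cu$ for some real $c$. Let $s=1$ if $c\ge0$ and $s=-1$ otherwise, and present $\ell$ copies of $\{sau\}$. The construction uses only expectations, so the input is deterministic.

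The new expected sum is $x+(c+sa\ell)u$, whose squared norm is at least $\|x\|^2+a^2\ell^2$. By Jensen's inequality,
$$\mathbb E\operatorname{Reg}\ge a\ell\sqrt{\lfloor T/(2\ell)\rfloor}\ge a\sqrt{T\ell}/2 .$$

The benchmark picks $-sau$ in the first half of each phase. Its prefix sums have norm at most $a\ell$, so $\|\xi(I)\|\le a\min\{|I|,2\ell\}$. It follows that
$$q_j\le a\sqrt{3T}\,\min\{2^{j/2},\ 2\ell\,2^{-j/2}\},$$
and these bounds sum to $O(a\sqrt{T\ell})$. ∎

**Proof of the lower bound in Theorem 2.3.** With $a=(2\ell)^{H-1}$, the input above is $H$-regular. Taking $\ell=1$ gives $\Omega(\sqrt T)$, and taking $\ell=\lfloor T/2\rfloor$ gives $\Omega(T^H)$.

It remains to treat $H=1/2$. Let $T\ge64$ and $n=\lfloor T/4\rfloor$, and define
$$X(s)=\frac{\sqrt T}{11}\left(\ln\frac n{\max\{|s|,\sqrt T\}}\right)_+ .$$
This function is $1$-Lipschitz and vanishes for $|s|\ge n$. Draw $\tau$ uniformly from $\{n,\dots,3n\}$ and an independent uniform sign $\sigma$. On a line, set
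$$v_t^*=\sigma\big(X(t-\tau)-X(t-1-\tau)\big),\qquad A_t=\begin{cases}\{v_t^*,-v_t^*\}&t\le\tau,\\ \{v_t^*\}&t>\tau.\end{cases}$$
The benchmark sums to zero. Given $\tau$, the first $\tau$ requests are independent of $\sigma$, and the remaining requests force the sum $-\sigma X(0)$. Hence
$$\mathbb E\operatorname{Reg}\ge X(0)=\Omega(\sqrt T\log T).$$

To check regularity, put $h(s)=\ln\max\{|s|,1\}$. We claim that, for every integer $k\ge1$,
$$\sum_{s\in\mathbb Z}\big(h(s+k)-h(s)\big)^2\le40k .$$
For $|s|>2k$ the difference is at most $2k/|s|$ in absolute value, so these terms contribute at most $4k$. For $|s|\le2k$, both values of $h$ are at most $\ln3k$. These terms contribute at most
$$2\sum_{|s|\le3k}\big(\ln3k-h(s)\big)^2\le6\int_0^{3k}\ln^2(3k/x)\,dx=36k .$$
This proves the claim.

Now $X$ is a $(\sqrt T/11)$-Lipschitz function of $h$, and $\tau$ takes at least $T/3$ values. For an interval $I$ of length $k$ we get
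$$\mathbb E\,\xi(I)^2\le\frac3T\cdot\frac T{121}\cdot40k\le k .\qquad∎$$

## B Lower bound for dual gradient descent

**Proof of Theorem 2.4(b).** Let $F(x,z)=\|x\|_2+z$ on $\mathbb R^2\times\mathbb R$. The algorithm starts from $\theta_1=0$ and picks $(x_t,z_t)\in A_t$ to minimize the score $\theta_t\cdot x+z$. It then projects $\theta_t+\eta x_t$ onto the unit disc to obtain $\theta_{t+1}$. This is the linear-objective algorithm of [1] with reward $-z$, $S=\{0\}$, $Z=1/2$ and gradient descent as the learner.

Let $T\ge1000$, and set
$$P=\lfloor\min\{10/\eta,\ T^{2/3}\}\rfloor\ge10,\qquad a=P^{-1/2},\qquad T'=P\lfloor T/P\rfloor\ge0.9\,T .$$
Let $u_t$ be the unit vector at angle $2\pi t/P$. For $t\ge2$ let $s_t=\min\{a(t+2)/4,\ P/10\}$, so that $s_2=a$. For $t\le T'$ put $v_t^*=(au_{t+1},0)$. The requests are $A_1=\{v_1^*\}$,
$$A_t=\big\{v_t^*,\ \ (s_{t+1}u_{t+1}-s_tu_t,\ \eta as_t/2)\big\}\qquad(2\le t\le T'),$$
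and $A_t=\{0\}$ afterwards. Since $\eta s_t\le1$, the second option has norm at most $a/4+2\pi/10+a/2<1$.

Any $P$ consecutive vectors $u_t$ sum to zero. So the benchmark sums to zero and satisfies
$$\|v^*(I)\|\le a\min\{|I|,P\}\le\sqrt{|I|}.$$
It is optimal, because every option has $z\ge0$.

We show by induction that $\theta_t=\eta s_tu_t$ for $2\le t\le T'+1$. This holds at $t=2$. At time $t$, the option $v_t^*$ has score $\eta s_ta\cos(2\pi/P)\ge0.8\,\eta s_ta$. The other option has score at most
$$\eta s_t(s_{t+1}-s_t)+\eta s_ta/2\le0.75\,\eta s_ta .$$
The algorithm takes the second option. The projection is inactive because $\eta s_{t+1}\le1$, which completes the induction.

Since $P^{3/2}\le T$, we have $s_t=P/10$ for all $t\ge0.4\,T$. Therefore
$$\operatorname{Reg}=s_{T'+1}+\sum_{t=2}^{T'}\frac{\eta as_t}2\ \ge\ \frac P{10}+\frac{\eta T\sqrt P}{40}.$$
If $P=\lfloor T^{2/3}\rfloor$, the first term is $\Omega(T^{2/3})$. Otherwise $\eta P\ge9$, and the second term is at least $9T/(40\sqrt P)\ge9T^{2/3}/40$. ∎
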